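\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cR}{\mathscr{R}}
\newcommand{\cM}{\mathscr{M}}
\newcommand{\cMat}{\mathscr{M}^{\mathrm{at}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vt}{\vartheta}
\newcommand{\bx}{\bar{x}}

\title{One Complement, No Gap:\\
A Short Proof of Exact Relaxation for Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
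Benko, Bousquet, Chlebicka and Miasojedow proved that the risk of a shallow
neural network has no Lavrentiev gap: finite networks, signed measures, weighted
Sobolev densities and smooth compactly supported densities all give the same
infimum. Their proof builds approximating sequences between these classes. We
prove the theorem, under the same hypotheses, in a few lines and without
approximating anything. The outputs of the four classes have the same orthogonal
complement in $L^2$, and this complement determines the infimum.

The identity behind this argument also shortens the proof of their second theorem,
on the minimizer of the regularized risk. Integrating the activation twice removes
the need for Calder\'on--Zygmund estimates. It also improves the regularity from
$C^{2,s}$ for all $s<1$ to $C^{2,1}$, while $C^3$ fails for ReLU.
\end{abstract}

\section{Introduction}

Training a neural network is a nonconvex problem, and much of its theory begins by
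replacing it with a convex one. For a single hidden layer the output is
\begin{equation}\label{eq:fN}
f_N(x)=\tfrac1N\textstyle\sum_{i=1}^N w_i\,h(\theta_i,x)\,,
\end{equation}
which is the integral of the neuron $h(\cdot,x)$ against an atomic measure.
Admitting general measures leads to convex and mean-field models
\citep{bach,mei,chizat,FRF}. Recently, \citet{BBCM} proposed to work with
parameter densities in a weighted Sobolev space $\cW$ and to minimize
\[
\cF^{(f)}_{\alpha,\beta}(u)=\cR(f,u)+\alpha\|u\|_{L^2_\omega}^2
+\beta\|\nabla u\|_{L^2}^2\,,
\]
where $\cR$ is the squared risk. Their main result, Theorem~1 of that paper,
justifies the change of unknown. It says that the infimum of $\cR$ is the same over
atomic measures, measures with a finite first moment, $\cW$, and $C_c^\infty$.

The only proof of this statement that we know of is the original one. It expands
the risk as a quadratic form in the measure and follows that form along two
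approximations. The first, from measures to smooth densities, uses mollification,
convergence of product measures, a compact exhaustion and a diagonal argument. The
second, from smooth densities to atoms, uses Riemann sums on a grid and the
Stone--Weierstrass theorem. A shorter proof can be assembled from the theory of
Bochner integrals of neurons \citep{KK,SX}, but it still has two approximation
steps: the integrand is approximated by simple functions, and atoms are then
approximated by bumps. In this paper we dispense with both steps.

\textbf{No Lavrentiev gap.}
Each of the four classes is a vector space. Each infimum is therefore the squared
distance from $f$ to a linear subspace of $L^2$, and it depends only on the
orthogonal complement of that subspace. The complement can be read off from
Fubini's theorem. If $f_m$ is the output of a measure $m$, then
\[
\langle g,f_m\rangle=\int Q_g\dd m\,,\qquad\text{where}\quad
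Q_g(\theta)=\langle g,h(\theta,\cdot)\rangle\,.
\]
The function $Q_g$ is continuous. If it is not identically zero, then a Dirac mass
and a smooth bump detect this equally well. So the complement is
$\{g:Q_g\equiv0\}$ in all four cases.

\textbf{Endpoint smoothness.}
The same identity puts the Euler--Lagrange equation of
$\cF^{(f)}_{\alpha,\beta}$ in the form $-\beta\Delta u+\alpha\omega u=Q_r$, with
$r$ the residual. As a function of $\theta$, a neuron varies in one direction
only. We can thus solve $\Delta P=Q_r$ explicitly by integrating the activation
twice, and the minimizer equals $-P/\beta$ up to a $C^3$ function.

\textbf{Contributions.}
No result of \citet{BBCM} is used in our proofs.
\begin{itemize}[nosep,leftmargin=*]
\item \textbf{A short proof of the main theorem.} We prove the absence of a gap in
full generality and identify the common infimum (Theorem~\ref{thm:gap}). The whole
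proof is Appendix~\ref{app:gap}. Its tools are dominated convergence, Fubini's
theorem and orthogonal projection. It also describes all the linear classes of
measures that have no gap (Corollary~\ref{cor:criterion}).
\item \textbf{An elementary proof of a sharper regularity theorem.} We recover
Theorem~3 of \citet{BBCM} and reach the H\"older exponent $s=1$
(Theorem~\ref{thm:reg}). The conclusion cannot be raised to $C^3$
(Proposition~\ref{prop:sharp}).
\end{itemize}

\textbf{Limitations.}
The argument needs the output to be linear in the measure and the competitors to
form a vector space. It does not cover deeper networks or probability measures.
Like the theorem it proves, it gives no rate in the width $N$. We do not revisit
the $O(1/N)$ bound, the stability estimates or the gradient flow of \citet{BBCM}.

\textbf{Summary.}
Both of our devices are classical. Studying the span of the neurons through its
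annihilator is the method of \citet{cybenko} and \citet{hornik} for universal
approximation. Closest to our use of it are \citet{MXZ}, who describe the closed
span of the sections of a kernel by duality with measures on a compact set, and
\citet{kurkova}, who uses duality to bound the variation norm of integrals of
computational units. What we add is the observation that one such computation
handles all four classes at once, on any open parameter set, whether or not the
neurons span a dense subspace. Solving a linear equation one plane wave at a time
is the method of \citet{john}. \citet{EW} use it for the Poisson equation with
network data in the input variable, whereas we use it in the parameter variable.
Gaps between infinitely wide networks and Lipschitz functions are a different
question, studied by \citet{RW}.

\section{Variational formulation}\label{sec:form}

We keep the hypotheses of \citet[Section~2]{BBCM}. All proofs are in
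Appendix~\ref{app}.

\subsection{Exactness of the continuum problem}

Let $d\ge1$, let $D\subset\R^d$ be a bounded Borel set, and let
$\Omega\subset\R^{d+1}$ be open. We write $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$ for the inner product and the norm of $L^2(D)$. Given a continuous
activation $\sigma:\R\to\R$, set
\begin{equation}\label{eq:h}
h(\theta,x):=\sigma(\theta\cdot\bx)\,,\qquad \bx:=(1,x)\in\R^{d+1},
\end{equation}
and assume that, for some $C_h>0$,
\begin{equation}\label{eq:growth}
|h(\theta,x)|\le C_h(1+|x|)(1+|\theta|)\qquad\text{on }\Omega\times D\,.
\end{equation}
Let $\cM_1(\Omega)$ be the space of signed Borel measures $m$ with
$\int_\Omega(1+|\theta|)\dd|m|<\infty$. For such an $m$ and a target
$f\in L^2(D)$, the output and the risk are
\[
f_m(x):=\int_\Omega h(\theta,x)\dd m(\theta)\,,\qquad \cR(f,m):=\|f-f_m\|^2.
\]
By \eqref{eq:growth}, $f_m$ is bounded on $D$ and so lies in $L^2(D)$. The
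networks \eqref{eq:fN} are the outputs of the subspace $\cMat(\Omega)$ of finite
linear combinations of Dirac masses.

Next, fix a smooth weight $\omega:\Omega\to[1,\infty)$ with
$c_\omega:=\int_\Omega(1+|\theta|)^4\omega^{-1}\dd\theta<\infty$, and put
\[
L^2_\omega(\Omega):=L^2(\Omega,\omega\dd\theta)\,,\qquad
\cW:=W^{1,2}(\Omega)\cap L^2_\omega(\Omega)\,.
\]
We identify a density $v$ with the measure $v\dd\theta$. The Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:CS}
\int_\Omega(1+|\theta|)\,|v|\dd\theta\le\sqrt{c_\omega}\,\|v\|_{L^2_\omega}\,,
\end{equation}
and $\omega$ is locally bounded, so that
$C_c^\infty(\Omega)\subset\cW\subset\cM_1(\Omega)$. Finally, for $g\in L^2(D)$ and
$\theta\in\Omega$, let
\[
Q_g(\theta):=\int_D g(x)h(\theta,x)\dd x\,,\qquad
Z:=\{g\in L^2(D):Q_g\equiv0\text{ on }\Omega\}\,.
\]
Thus $Z$ is the closed subspace of functions orthogonal to every neuron. We denote
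the orthogonal projection onto $Z$ by $\Pi$. The first three equalities below are
Theorem~1 of \citet{BBCM}.

\begin{theorem}\label{thm:gap}
In the setting above, every $f\in L^2(D)$ satisfies
\[
\inf_{\mu\in\cMat(\Omega)}\cR(f,\mu)
=\inf_{m\in\cM_1(\Omega)}\cR(f,m)
=\inf_{v\in\cW}\cR(f,v)
=\inf_{v\in C_c^\infty(\Omega)}\cR(f,v)
=\|\Pi f\|^2.
\]
\end{theorem}

The proof shows exactly which other classes could be added to this list.

\begin{corollary}\label{cor:criterion}
For a linear subspace $X\subset\cM_1(\Omega)$, the following are equivalent:
\begin{enumerate}[nosep,label=\textup{(\roman*)}]
\item $\inf_{m\in X}\cR(f,m)=\|\Pi f\|^2$ for every $f\in L^2(D)$;
\item if $g\in L^2(D)$ and $\int_\Omega Q_g\dd m=0$ for all $m\in X$, then
$Q_g\equiv0$.
\end{enumerate}
When they hold, each $m\in\cM_1(\Omega)$ admits a sequence $(m_j)\subset X$ with
$f_{m_j}\to f_m$ in $L^2(D)$.
\end{corollary}

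The last assertion contains the two approximation results on which the original
proof rests \citep[Propositions~A.1 and~A.2]{BBCM}. It also shows that there is no
gap for any loss that is a continuous function of $f_m\in L^2(D)$.

\subsection{The regularized problem: smoothness of the minimizer}

Give $\cW$ the Hilbert norm
$\|u\|_\cW^2=\|u\|_{L^2_\omega}^2+\|\nabla u\|_{L^2}^2$. For $\alpha,\beta>0$,
define $\cF^{(f)}_{\alpha,\beta}$ on $\cW$ as in the introduction, and extend it
by $+\infty$ to the rest of $L^2_\omega(\Omega)$. A functional on a Hilbert space
$H$ is called $\lambda$-convex if it stays convex after subtracting
$\frac\lambda2\|\cdot\|_H^2$. Set
$K(\theta,\vt):=\langle h(\theta,\cdot),h(\vt,\cdot)\rangle$. For the last part of
the next theorem we assume that, for each $R>0$, there is $c_R>0$ with
\begin{equation}\label{eq:lip}
|h(\theta,x)-h(\vt,x)|\le c_R\,|\theta-\vt|\,(1+|x|)
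\qquad\text{for }\theta,\vt\in\Omega\cap B_R\,,\ x\in D\,.
\end{equation}

\begin{theorem}\label{thm:reg}
Let $f\in L^2(D)$ and $\alpha,\beta>0$. The functional
$\cF^{(f)}_{\alpha,\beta}$ is $2\min(\alpha,\beta)$-convex on $\cW$ and
$2\alpha$-convex on $L^2_\omega(\Omega)$, and it has exactly one minimizer $u^*$.
This minimizer belongs to $C^2(\Omega)$ and satisfies, at every $\theta\in\Omega$,
\begin{equation}\label{eq:EL}
-\beta\Delta u^*(\theta)+\alpha\omega(\theta)u^*(\theta)
=Q_f(\theta)-\int_\Omega K(\theta,\vt)u^*(\vt)\dd\vt\,.
\end{equation}
If \eqref{eq:lip} holds, then $u^*\in C^{2,1}_{\mathrm{loc}}(\Omega)$.
\end{theorem}

Theorem~3 of \citet{BBCM} assumes \eqref{eq:lip} throughout. It obtains
$C^{2,s}_{\mathrm{loc}}$ for $s<1$ from $W^{3,p}$ elliptic estimates and the
Sobolev and Morrey embeddings. The exponent $s=1$ is as far as one can go.

\begin{proposition}\label{prop:sharp}
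Let $\sigma(t)=\max(t,0)$, $0\in\Omega$, $\alpha,\beta>0$ and
$f\in L^2(D)\setminus Z$. Then $u^*$ is not of class $C^3$ in any neighborhood of
the origin.
\end{proposition}

If $D$ has positive measure $|D|$, one may take $f\equiv1$, because
$Q_f(t,0,\dots,0)=t|D|$ for small $t>0$.

\section{Examples}

We apply Corollary~\ref{cor:criterion} to two classes used in computations, and
then test the continuity hypothesis.

\paragraph{Example 1: Frozen hidden units.}
Let $S$ be a dense subset of $\Omega$ and let $X$ be the span of
$\{\delta_\theta:\theta\in S\}$. A continuous function that vanishes on $S$
vanishes on $\Omega$, so (ii) holds. The infimum is therefore unchanged if the
hidden parameters are taken from a fixed dense sequence and only the outer weights
are trained.

\paragraph{Example 2: Polynomial densities.}
Let $\Omega$ be bounded and let $X$ consist of the polynomials, as in the
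experiments of \citet{BBCM}. By \eqref{eq:growth}, $Q_g\in L^2(\Omega)$.
Polynomials are dense in $L^2(\Omega)$, so a function $Q_g$ orthogonal to all of
them vanishes almost everywhere, and hence everywhere. Again there is no gap.

\paragraph{Example 3: A discontinuous activation.}
Let $\sigma$ be the indicator function of $\{0\}$, and suppose that $0\in\Omega$,
$|D|>0$ and $f\equiv1$. Then $\cR(f,\delta_0)=0$. On the other hand, $f_v\equiv0$
for every density $v$, because each hyperplane $\{\theta:\theta\cdot\bx=0\}$ is a
null set. The gap equals $|D|$, so continuity cannot simply be dropped from
Theorem~\ref{thm:gap}.

\section{Conclusion}

The optimal risk of a linear class of shallow networks is determined by the
functions orthogonal to its outputs. For atoms, measures, Sobolev densities and
test functions alike, these are the functions orthogonal to every neuron, and this
is why no Lavrentiev gap occurs. After regularization, the correlation $Q_r$ of
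the residual with the neurons becomes the source term of the Euler--Lagrange
equation. Its explicit potential accounts for the two derivatives that the
minimizer gains over the activation.

\begin{thebibliography}{99}

\bibitem[Bach(2017)]{bach}
Francis Bach.
\newblock Breaking the curse of dimensionality with convex neural networks.
\newblock \emph{Journal of Machine Learning Research}, 18(19):1--53, 2017.

\bibitem[Benko et~al.(2026)]{BBCM}
Matej Benko, Pierre Bousquet, Iwona Chlebicka, and B{\l}a\.zej Miasojedow.
\newblock Born discrete, made smooth: Variational formulation of shallow neural
networks.
\newblock arXiv:2607.02003, 2026.

\bibitem[Chizat and Bach(2018)]{chizat}
L\'ena\"ic Chizat and Francis Bach.
\newblock On the global convergence of gradient descent for over-parameterized
models using optimal transport.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2018.

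\bibitem[Cybenko(1989)]{cybenko}
George Cybenko.
\newblock Approximation by superpositions of a sigmoidal function.
\newblock \emph{Mathematics of Control, Signals and Systems}, 2:303--314, 1989.

\bibitem[E and Wojtowytsch(2020)]{EW}
Weinan E and Stephan Wojtowytsch.
\newblock Some observations on high-dimensional partial differential equations
with Barron data.
\newblock arXiv:2012.01484, 2020.

\bibitem[Fern\'andez-Real and Figalli(2022)]{FRF}
Xavier Fern\'andez-Real and Alessio Figalli.
\newblock The continuous formulation of shallow neural networks as
Wasserstein-type gradient flows.
\newblock In \emph{Analysis at Large}, pages 29--57. Springer, 2022.

\bibitem[Hornik(1991)]{hornik}
Kurt Hornik.
\newblock Approximation capabilities of multilayer feedforward networks.
\newblock \emph{Neural Networks}, 4(2):251--257, 1991.

\bibitem[John(1955)]{john}
Fritz John.
\newblock \emph{Plane Waves and Spherical Means Applied to Partial Differential
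Equations}.
\newblock Interscience, 1955.

\bibitem[Kainen and K\r{u}rkov\'a(2009)]{KK}
Paul~C. Kainen and V\v{e}ra K\r{u}rkov\'a.
\newblock An integral upper bound for neural network approximation.
\newblock \emph{Neural Computation}, 21(10):2970--2989, 2009.

\bibitem[K\r{u}rkov\'a(2012)]{kurkova}
V\v{e}ra K\r{u}rkov\'a.
\newblock Complexity estimates based on integral transforms induced by
computational units.
\newblock \emph{Neural Networks}, 33:160--167, 2012.

\bibitem[Mei et~al.(2018)]{mei}
Song Mei, Andrea Montanari, and Phan-Minh Nguyen.
\newblock A mean field view of the landscape of two-layer neural networks.
\newblock \emph{Proceedings of the National Academy of Sciences},
115(33):E7665--E7671, 2018.

\bibitem[Micchelli et~al.(2006)]{MXZ}
Charles~A. Micchelli, Yuesheng Xu, and Haizhang Zhang.
\newblock Universal kernels.
\newblock \emph{Journal of Machine Learning Research}, 7:2651--2667, 2006.

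\bibitem[Rezaei and Wojtowytsch(2026)]{RW}
Nima Rezaei and Stephan Wojtowytsch.
\newblock The Barron-Lipschitz energy gap and depth separation phenomena in
scientific machine learning.
\newblock arXiv:2607.25905, 2026.

\bibitem[Siegel and Xu(2023)]{SX}
Jonathan~W. Siegel and Jinchao Xu.
\newblock Characterization of the variation spaces corresponding to shallow neural
networks.
\newblock \emph{Constructive Approximation}, 57(3):1109--1132, 2023.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Technical appendices}\label{app}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

We use the projection theorem: if $E$ is a linear subspace of a Hilbert space $H$,
closed or not, then $H=\overline E\oplus E^\perp$. In particular, the distance
from a vector to $E$ is the norm of its projection onto $E^\perp$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $g\in L^2(D)$. By \eqref{eq:growth},
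$|g(x)h(\theta,x)|\le C_h(1+|x|)|g(x)|\,(1+|\theta|)$, and $(1+|x|)|g(x)|$ is
integrable on the bounded set $D$. Hence $Q_g$ is continuous by dominated
convergence, and Fubini's theorem gives
\begin{equation}\label{eq:dual}
\langle g,f_m\rangle=\int_\Omega Q_g\dd m
\qquad\text{for every }m\in\cM_1(\Omega)\,.
\end{equation}

Let $X$ be any of the four classes, and consider the linear subspace
$E_X:=\{f_m:m\in X\}$ of $L^2(D)$. If $g\in Z$, then $g\perp E_X$ by
\eqref{eq:dual}. If $g\notin Z$, then $Q_g$ is strictly positive, or strictly
negative, on some open ball $B\subset\Omega$. The class $X$ contains a probability
measure $m$ supported in $B$: a Dirac mass if $X=\cMat(\Omega)$, and a smooth bump
otherwise. For this $m$, \eqref{eq:dual} gives $\langle g,f_m\rangle\neq0$. Thus
$E_X^\perp=Z$, and
\[
\inf_{m\in X}\cR(f,m)=\operatorname{dist}(f,E_X)^2=\|\Pi f\|^2.\qedhere
\]
\end{proof}

The form \eqref{eq:h} of the neuron was not used. The proof applies to any $h$
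that is continuous in $\theta$, measurable in $x$, and satisfies
\eqref{eq:growth}.

\subsection{Proof of Corollary~\ref{cor:criterion}}

\begin{proof}
Define $E_X$ as above. By \eqref{eq:dual}, $Z\subset E_X^\perp$, and (ii) says
that equality holds. In that case the projection theorem gives (i). It also gives
$\overline{E_X}=Z^\perp$, which contains $f_m$ for every $m\in\cM_1(\Omega)$ by
\eqref{eq:dual}. This is the last assertion. If (ii) fails, take
$f\in E_X^\perp\setminus Z$. Then $\inf_{m\in X}\cR(f,m)=\|f\|^2>\|\Pi f\|^2$, so
(i) fails.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}

Put $n:=d+1\ge2$. Let $\Gamma$ be the fundamental solution of $\Delta$ on $\R^n$,
a multiple of $|\theta|^{2-n}$, or of $\log|\theta|$ if $n=2$. The explicit formula
shows that $\Gamma\in L^{n/(n-1)}_{\mathrm{loc}}$ and
$\nabla\Gamma\in L^1_{\mathrm{loc}}$. The only other fact we need about the
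Laplacian is Weyl's lemma: a distribution with zero Laplacian on an open set is a
smooth function there. We begin with a standard consequence.

\begin{lemma}\label{lem:gain}
Let $z\in L^1_{\mathrm{loc}}(\Omega)$, and let $\Delta z$ be its distributional
Laplacian.
\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item If $\Delta z\in L^p_{\mathrm{loc}}(\Omega)$, $1\le p\le q\le\infty$ and
$\frac1p-\frac1q\le\frac1n$, then $z\in L^q_{\mathrm{loc}}(\Omega)$.
\item If $\Delta z\in L^\infty_{\mathrm{loc}}(\Omega)$, then $z\in C^1(\Omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a ball $B\Subset\Omega$, and let $G$ equal $\Delta z$ on $B$ and $0$
elsewhere. By Weyl's lemma $z-\Gamma*G$ is smooth in $B$, so it suffices to treat
$\Gamma*G$ on $B$. This involves $\Gamma$ only on the bounded set $B-B$. Part (a)
is Young's convolution inequality, since the exponent $t$ defined by
$\frac1t=1-\frac1p+\frac1q$ lies in $[1,\frac n{n-1}]$. In (b), $G$ is bounded and
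has compact support. Then $\Gamma*G$ and its distributional gradient
$\nabla\Gamma*G$ are continuous, because translations are continuous in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
\emph{Step 1: the minimizer.}
The map $u\mapsto f_u$ is linear, so $\cR(f,\cdot)$ is convex. Subtracting
$\min(\alpha,\beta)\|u\|_\cW^2$ or $\alpha\|u\|_{L^2_\omega}^2$ from
$\cF^{(f)}_{\alpha,\beta}$ leaves a sum of convex terms on the vector space $\cW$.
This proves both convexity statements.

By \eqref{eq:growth} and \eqref{eq:CS}, $u\mapsto f_u$ is bounded from $\cW$ to
$L^2(D)$. Hence
\[
a(u,v):=\langle f_u,f_v\rangle+\alpha\int_\Omega uv\,\omega\dd\theta
+\beta\int_\Omega\nabla u\cdot\nabla v\dd\theta
\]
is an equivalent inner product on $\cW$. The Riesz representation theorem gives
$u^*\in\cW$ with $a(u^*,v)=\langle f,f_v\rangle$ for all $v\in\cW$. Then
$\cF^{(f)}_{\alpha,\beta}(u^*+v)=\cF^{(f)}_{\alpha,\beta}(u^*)+a(v,v)$, so $u^*$ is
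the unique minimizer. Let $r:=f-f_{u^*}$. By \eqref{eq:dual}, the equation
defining $u^*$ reads
\begin{equation}\label{eq:weak}
\beta\int_\Omega\nabla u^*\cdot\nabla v\dd\theta
+\alpha\int_\Omega u^*v\,\omega\dd\theta=\int_\Omega Q_r\,v\dd\theta
\qquad\text{for all }v\in\cW\,.
\end{equation}
Thus $-\beta\Delta u^*+\alpha\omega u^*=Q_r$ in the sense of distributions.
Applying \eqref{eq:dual} with $g=h(\theta,\cdot)$ and $m=u^*$ shows that
$Q_r(\theta)$ is the right-hand side of \eqref{eq:EL}.

\emph{Step 2: an explicit potential.}
Choose $\Sigma\in C^2(\R)$ with $\Sigma''=\sigma$, and set
\[
P(\theta):=\int_D r(x)\,\frac{\Sigma(\theta\cdot\bx)}{|\bx|^2}\dd x\,.
\]
Since $D$ is bounded, $r\in L^1(D)$ and $|\bx|\ge1$, we may differentiate twice
under the integral sign. So $P\in C^2(\Omega)$ and
\begin{equation}\label{eq:hess}
\nabla^2P(\theta)=\int_D r(x)\,h(\theta,x)\,\frac{\bx\otimes\bx}{|\bx|^2}\dd x\,.
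\end{equation}
Taking the trace gives $\Delta P=Q_r$.

\emph{Step 3: the remainder.}
The function $w:=\beta u^*+P$ lies in $L^2_{\mathrm{loc}}(\Omega)$ and satisfies
\[
\Delta w=\alpha\omega u^*=\tfrac\alpha\beta\,\omega\,(w-P)\,.
\]
As $\omega$ and $P$ are $C^2$, whenever $w$ belongs to $L^p_{\mathrm{loc}}$, $C^1$
or $C^2$, so does $\Delta w$. Finitely many applications of
Lemma~\ref{lem:gain}(a) therefore give $w\in L^\infty_{\mathrm{loc}}$. Now apply
Lemma~\ref{lem:gain}(b) to $w$, then to its first derivatives, then to its second
derivatives. This gives in turn $w\in C^1$, $w\in C^2$ and $w\in C^3(\Omega)$.

Consequently $u^*=(w-P)/\beta\in C^2(\Omega)$. Both sides of \eqref{eq:EL} are
then continuous, so the equation holds pointwise. Under \eqref{eq:lip}, formula
\eqref{eq:hess} shows that $\nabla^2P$ is locally Lipschitz, and hence so is
$\nabla^2u^*$.
\end{proof}

\begin{remark}
Only Step~2 uses \eqref{eq:h}. For an arbitrary continuous $h$ satisfying
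\eqref{eq:growth} and \eqref{eq:lip}, the same scheme gives
$u^*\in C^{2,s}_{\mathrm{loc}}(\Omega)$ for every $s\in(0,1)$. Indeed, $Q_r$ is
then locally Lipschitz. Take a ball $B\Subset\Omega$ and
$\eta\in C_c^\infty(\Omega)$ equal to $1$ on $B$, and use $P:=\Gamma*(\eta Q_r)$
instead. Then $\Delta P=Q_r$ on $B$ and
$\partial_i\partial_jP=\partial_i\Gamma*\partial_j(\eta Q_r)$, where the second
factor is bounded and has compact support. For $y,y'\neq0$,
\[
|\nabla\Gamma(y)-\nabla\Gamma(y')|
\le C|y-y'|^s\big(|y|^{1-n-s}+|y'|^{1-n-s}\big)\,.
\]
This follows from the mean value theorem if $2|y-y'|\le\min(|y|,|y'|)$, and from
the triangle inequality otherwise. Since $|y|^{1-n-s}$ is locally integrable,
$P\in C^{2,s}_{\mathrm{loc}}$, and Step~3 applies on $B$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Suppose that $u^*$ is $C^3$ near $0$. By \eqref{eq:EL}, $Q_r$ is differentiable at
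$0$. The formula $Q_r(\theta)=\int_D r(x)\max(\theta\cdot\bx,0)\dd x$ extends
$Q_r$ to a positively $1$-homogeneous function on $\R^{d+1}$. Therefore
\[
Q_r(\theta)=\lim_{t\downarrow0}\frac{Q_r(t\theta)}{t}=\nabla Q_r(0)\cdot\theta
\qquad\text{for all }\theta\in\R^{d+1}.
\]
Since $D$ is bounded, this linear function vanishes in a neighborhood of
$(-1,0,\dots,0)$, so $Q_r\equiv0$. Taking $v=u^*$ in \eqref{eq:weak} gives
$u^*=0$. Then $f=r\in Z$, contrary to the assumption.
\end{proof}

\end{document}
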